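# A short proof of the max-flow min-multicut bound for planar and $K_{r,r}$-minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tardos and Vazirani showed that in an undirected network with no $K_{r,r}$ minor, a multicut of capacity $O(r^3)$ times the maximum multicommodity flow can be found in polynomial time. Their argument rests on the decomposition theorem of Klein, Plotkin and Rao. We give a short proof that assumes only linear programming. The nodes are repeatedly sliced by distance from an arbitrary root, and each slice either has small diameter or adds one ball to a clique minor. The proof gives the factor $16r^2$, and the factor 56 for planar graphs. Asymptotically better factors are known; the contribution is the simplicity of the argument.

*Keywords:* Analysis of algorithms; multicommodity flow; graph minors

## 1. Introduction

In the maximum multicommodity flow problem, $k$ source–sink pairs share the edge capacities of an undirected network, and the goal is to route as much flow as possible in total. A *multicut* is a set of edges that meets every path from a source to its own sink. No flow can exceed the capacity of a multicut, but with three or more pairs the two optima may differ. The question is how large their ratio can be.

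Building on the work of Leighton and Rao [10], Garg, Vazirani and Yannakakis [7] showed that the worst-case ratio in general graphs is $\Theta(\log k)$. Tardos and Vazirani [12] obtained the bound $O(r^3)$, with a matching approximation algorithm, for graphs with no $K_{r,r}$ minor. Their proof is a reduction to the theorem of Klein, Plotkin and Rao [8] that such graphs can be cut cheaply into pieces of small diameter, and nearly all of the difficulty lies in that theorem. Better decompositions have since lowered the ratio to $O(r^2)$ (Fakcharoenphol and Talwar [6]), to $O(r)$ (Abraham, Gavoille, Gupta, Neiman and Talwar [1]), and to the optimal $O(\log r)$ (Conroy and Filtser [5]).

These decompositions follow two patterns. The first is that of [6,8] and of the streamlined accounts by Lee [9] and Räcke [11], which are the simplest earlier proofs we know. The graph is sliced by distance from a root, and the process is repeated inside each slice. If a piece of large diameter survives, one selects many nodes that are far apart and works backwards through the rounds. At each round paths are attached to a growing minor, and separation estimates are maintained to keep its parts disjoint. In the second pattern [1,5], a clique minor is grown forwards from neighborhoods of shortest-path trees. The minor is then evident, but one must control how many trees come near a given node, and the neighborhoods need a further decomposition.

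In this note we keep the slicing of [8] and change the graph in which distances are measured. On passing to a slice, we remove from that graph only a ball around the root, which stops a little short of the slice. With this change *the removed balls themselves form a clique minor*. No far-apart nodes are selected, no systems of disjoint paths are built, and no nearby trees are counted. There is one invariant, and it follows from the triangle inequality. The argument handles arbitrary edge lengths, so the subdivision of edges in [12] is not needed either.

Several ingredients are borrowed. Iterated slicing, and the use of the region inside a slice as part of a minor, come from [8]. Growing a clique minor one set at a time goes back to Andreae [4] and to Alon, Seymour and Thomas [3], and was brought to decompositions in [1]. Recursing on a slice within a larger subgraph, which may overlap those of other slices, appears in the sparse covers of Abraham, Gavoille, Malkhi and Wieder [2]. The passage from a decomposition to a multicut is that of [7,12].

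## 2. Preliminaries

Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges, nonnegative capacities $u(vw)$, and source–sink pairs $s_j\ne t_j$ for $j=1,\dots,k$. In statements about running time, all input numbers are rational.

A set of nodes is *connected* if it is nonempty and induces a connected subgraph. Two disjoint sets *touch* if an edge of $G$ joins them. Thus $G$ has a $K_h$ minor exactly when it has $h$ disjoint connected sets that touch pairwise.

Suppose that the edges also have nonnegative lengths $l(vw)$. For an induced subgraph $H$ of $G$, let $\mathrm{dist}_H$ denote shortest-path distance in $H$, and let

$$N_H(v,\rho)=\{w\in V(H):\mathrm{dist}_H(v,w)\le\rho\}$$

be the *ball* of radius $\rho\ge 0$ around a node $v$ of $H$. A ball contains the shortest paths from its center to its nodes, so it is connected. The *weak diameter* of a set $X$ is the maximum of $\mathrm{dist}_G(v,w)$ over $v,w\in X$. Its *volume* $\mathrm{vol}(X)$ is the sum of $l(vw)u(vw)$ over the edges with both ends in $X$.

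A *multicommodity flow* assigns nonnegative values to paths that join a source to its sink, so that the paths through any edge $vw$ carry at most $u(vw)$ together. Let $\alpha$ be the maximum total value of such a flow. By linear programming duality,

$$\alpha=\min\{\mathrm{vol}(V):\ l\ge 0,\ \mathrm{dist}_G(s_j,t_j)\ge 1\text{ for all }j\}.\tag{1}$$

The distance constraints can be written with one potential for each node and commodity, so an optimal $l$ can be computed in polynomial time.

## 3. The main theorem

We first prove a decomposition theorem, and then apply it to the lengths given by (1).

**Theorem 3.1.** *Let $h\ge2$, and let $G$ be an undirected graph with no $K_h$ minor and with nonnegative edge capacities and lengths. In polynomial time one can partition $V$ into sets of weak diameter less than $4h-6$, so that the edges between different sets have total capacity at most $(h-1)\,\mathrm{vol}(V)$.*

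**Proof.** An *$i$-witness* for a connected set $X$ is a list $B_1,\dots,B_i$ of disjoint, connected, pairwise touching subsets of $V\setminus X$ such that, with $H=G-(B_1\cup\dots\cup B_i)$,

$$\text{for every }v\in X,\text{ the ball }N_H(v,i)\text{ touches each of }B_1,\dots,B_i.\tag{2}$$

Any one of these balls forms a $K_{i+1}$ minor together with $B_1,\dots,B_i$. Hence no set has an $(h-1)$-witness.

We refine a partition of $V$ into connected *pieces* in rounds $i=0,1,\dots,h-2$, maintaining the following invariant.

> After $i$ rounds, every piece either has an $i$-witness, or has been declared *finished* and has weak diameter less than $4h-6$.

After $h-1$ rounds every piece must therefore be finished. We start with the components of $G$, each with the empty witness. The graph $G$ itself never changes, and the witnesses of different pieces may overlap.

*Slicing.* In round $i$, consider an unfinished piece $X$, with its witness and its graph $H$. Choose any $x\in X$ and put $d(w)=\mathrm{dist}_H(x,w)$. This is finite on $X$, since $X$ is connected and lies in $H$. For an offset $\theta$, divide $X$ into the slices

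$$\{v\in X: a\le d(v)<a+1\},\qquad a\in\theta+\mathbb Z .$$

An edge $vw$ inside $X$ satisfies $|d(v)-d(w)|\le l(vw)$. For $\theta$ uniform in $[0,1)$, it therefore joins different slices with probability at most $l(vw)$. So we can fix a $\theta$ for which the edges between slices have capacity at most $\mathrm{vol}(X)$. Replace $X$ by the connected components of its slices. Since the pieces are disjoint, a round cuts capacity at most $\mathrm{vol}(V)$, and the capacity bound follows.

*Restoring the invariant.* Let $Y$ be a new piece, lying in the slice $a\le d<a+1$. If $a\le 2i$, then every node of $Y$ is at distance less than $2i+1\le 2h-3$ from $x$, and we declare $Y$ finished. If $a>2i$, put

$$B_{i+1}=\{w\in V(H): d(w)<a-i\},\qquad H'=H-B_{i+1}.$$

The set $B_{i+1}$ is connected, as it contains $x$ and a shortest path in $H$ from $x$ to each of its nodes. It lies in $H$, so it is disjoint from $B_1,\dots,B_i$. The following three observations, in which $v$ is any node of $Y$, show that $B_1,\dots,B_{i+1}$ is an $(i+1)$-witness for $Y$.

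(a) Since $a-i>i$, the set $B_{i+1}$ contains $N_H(x,i)$. By (2), it touches each of $B_1,\dots,B_i$.

(b) Every $w\in N_H(v,i)$ has $d(w)\ge d(v)-i\ge a-i$, so this ball avoids $B_{i+1}$. Hence $v$ lies in $H'$, and $N_{H'}(v,i+1)$ contains $N_H(v,i)$. By (2), $N_{H'}(v,i+1)$ touches each of $B_1,\dots,B_i$.

(c) Follow a shortest path in $H$ from $v$ to $x$, and let $w$ be the node just before the path first enters $B_{i+1}$. The part from $v$ to $w$ lies in $H'$ and has length $d(v)-d(w)<(a+1)-(a-i)=i+1$. Hence $N_{H'}(v,i+1)$ also touches $B_{i+1}$.

*Running time.* Increasing $\theta$ until it first agrees modulo 1 with some $d(v)$, $v\in X$, does not change the slices. It is therefore enough to try these $|X|$ offsets and keep the cheapest. With one shortest-path computation per piece, a round takes $O(n(m+n\log n))$ arithmetic operations. An $i$-witness requires $i<n$, so all pieces are finished within $n$ rounds, whatever the value of $h$. $\square$

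**Theorem 3.2.** *Let $G$ be an undirected network with nonnegative capacities, any number of source–sink pairs, and no $K_{r,r}$ minor, where $r\ge1$. Let $\alpha$ be its maximum multicommodity flow value. A multicut of capacity at most $16r^2\alpha$ can be found in deterministic polynomial time. In particular, both the ratio of minimum multicut to maximum flow and the approximation factor of the algorithm are $O(r^2)$, and hence $O(r^3)$.*

**Proof.** Put $h=2r$. Since $K_{r,r}$ is a subgraph of $K_h$, the graph $G$ has no $K_h$ minor. Compute optimal lengths in (1) and multiply them by $4h-6$. Now $\mathrm{vol}(V)=(4h-6)\alpha$, and each source is at distance at least $4h-6$ from its sink. No set in the partition of Theorem 3.1 can contain both, so the edges between different sets form a multicut. Its capacity is at most

$$(h-1)(4h-6)\,\alpha\le 16r^2\alpha .\tag{3}$$

Every multicut has capacity at least $\alpha$, which gives the approximation factor.

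The algorithm need not be told $r$. It can run the $h-1$ rounds for each $h=2,\dots,n+1$ and return the cheapest result that is a multicut. One of these runs uses the least $h$ for which $G$ has no $K_h$ minor, and that $h$ is at most $2r$. $\square$

A planar graph has no $K_5$ minor, so the same proof applies with $h=5$, for which the left side of (3) is $56\alpha$.

**Corollary 3.3.** *In an undirected planar network, a multicut of capacity at most 56 times the maximum multicommodity flow, and hence at most 56 times the minimum multicut, can be found in polynomial time.*
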